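\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\cqfd}{\hfill $\square$\vspace{4mm}}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{{\rm E}}
\newcommand{\PP}{{\rm P}}
\newcommand{\QQ}{{\rm Q}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Likelihood ratios near a heavy-tailed boundary of an exponential family: limit laws and the inverse Gaussian threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
The gamma laws lie on the boundary of the Generalized Inverse Gaussian (GIG) family, and the Fisher information there is infinite when their shape is at most $2$. We study such boundaries in any exponential family where one parameter $\theta\ge0$ enters through a factor $e^{-\theta T}$ with $T\ge0$, the other parameters being regular nuisance parameters with a fixed unknown value. We prove that the likelihood ratio statistic for $\theta=0$ has a limit law if and only if $T$ has an index $\alpha\in[0,2]$ in the sense of regular variation, and we give this law explicitly. Our main result is that, when $T$ has index $\alpha$, the usual $\chi^2_1$ likelihood intervals keep their asymptotic level uniformly on $0\le\theta\le\theta_1$ if and only if $\alpha\ge1/2$. They are uniformly asymptotically exact only for $\alpha=1/2$, the inverse Gaussian case. This rests on an exact inequality: in the exponential family generated by a totally skewed stable law of index $\alpha\ge1/2$, the likelihood ratio statistic is stochastically dominated by $\chi^2_1$ at every parameter value and every sample size. For gamma laws of shape $p<2$ within the GIG model, we also obtain a closed-form test that attains the local power envelope, at the rate $n^{-1/p}$.
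\end{abstract}

{\it Keywords:} GIG distributions, Non-steep exponential families, Stable laws, Tweedie models, Uniform coverage, Wilks' theorem

{\it AMS subject classifications}: Primary 62F05; Secondary 62F25, 60E15

\section{Introduction.}

The \emph{generalized inverse Gaussian} (GIG) densities are proportional to
$$x^{p-1}e^{-(ax+b/x)/2},\qquad x>0.$$
They include the inverse Gaussian (IG) laws, $p=-1/2$, and their reciprocals, $p=1/2$. The parameter space is not open: it contains the gamma laws ($b=0$, $p>0$) and the reciprocal gamma laws ($a=0$, $p<0$). See J\o rgensen~(1982), and Barndorff-Nielsen~(1978) for exponential families with boundary points.

Koudou and Ley~(2013) established local asymptotic normality for $a,b>0$ and used it to build simple tests as efficient as the likelihood ratio test, with explicit powers. Their approach cannot reach the gamma laws of shape $p\le2$, which include the exponential law. The score for $b$ involves $1/X$, whose variance is then infinite. The same obstacle arises when a power law is compared with a power law having an exponential cutoff, a widely used comparison that is customarily calibrated by a chi-square law (Clauset \emph{et al.}~2009).

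The classical results are those of Wilks~(1938) at interior points, and of Chernoff~(1954), Self and Liang~(1987) and Andrews~(2001) at boundary points. They rely on a locally quadratic likelihood, as does the treatment of the GIG boundary by Yoshida and Yoshida~(2022). With heavy tails, exponential families generated by stable laws are known to appear as limits (Janssen~1986, J\o rgensen \emph{et al.}~1994). Stable laws also govern the boundary of two-component mixture models (Battey \emph{et al.}~2024). To our knowledge, these works leave two questions open. Which limit laws can the likelihood ratio have at the boundary of an exponential family? And can Wilks' confidence intervals be trusted when the parameter may be close to that boundary?

We consider one boundary parameter and any number of regular nuisance parameters. We answer the first question with no tail assumption: the possible limits form an explicit family indexed by $\alpha\in[0,2]$, and a limit exists exactly under regular variation. This parallels the theorems of Gin\'e \emph{et al.}~(1997) and Chistyakov and G\"otze~(2004) for Student's statistic. Under regular variation, the answer to the second question is yes, at every confidence level, if $\alpha\ge1/2$, and no, at every level, if $\alpha<1/2$. The main ingredient extends the exact $\chi^2_1$ pivot of the IG family (Shuster~1968) to an inequality for all stable indices $\alpha\ge1/2$. The closest inequalities we know are the one-sided comparisons of signed likelihood roots with the normal law in Harremo\"es~(2016). Such comparisons make one tail heavier and the other lighter, so they do not determine the coverage of an interval.

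Section~\ref{sec:lim} classifies the limit laws. Section~\ref{sec:wilks} contains the exact inequality and its consequence for confidence intervals. Section~\ref{sec:gig} gives efficient tests and treats the GIG model, and Section~\ref{sec:future} lists open questions. The proofs are in the Appendix.

\section{The limit laws of the likelihood ratio at the boundary.}\label{sec:lim}

Let $\PP$ be a probability law, $U$ a vector-valued statistic (possibly absent) and $T$ a real statistic. We observe $n$ i.i.d.\ draws from a member of the family
$$d\PP_{\psi,\theta}=\exp\{\psi'U-\theta T-\kappa(\psi,\theta)\}\,d\PP,\qquad \theta\ge0,\quad \kappa(\psi,\theta)<\infty .$$
The following is assumed throughout.\vspace{3mm}

{\sc Assumption A.} \emph{$T\ge0$, the law of $(U,T)$ is not carried by an affine hyperplane, and $\kappa(\psi,0)<\infty$ for all $\psi$ near $0$.}\vspace{3mm}

The true nuisance value is fixed and unknown to the statistician. By the choice of $\PP$ we take it to be $\psi=0$, and we write $\PP_\theta=\PP_{0,\theta}$ and $\kappa(\theta)=\kappa(0,\theta)$. With $l_n$ the log-likelihood, the likelihood ratio statistics with unknown and with known nuisance are
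$$W_n(\theta):=2\Big\{\sup_{\psi,\,t\ge0}l_n(\psi,t)-\sup_\psi l_n(\psi,\theta)\Big\},\qquad
W^0_n(\theta):=2\Big\{\sup_{t\ge0}l_n(0,t)-l_n(0,\theta)\Big\}.$$
We measure the distance to the boundary by the Kullback--Leibler divergence of $\PP_\theta$ from $\PP$,
$$D(\theta):=\theta\kappa'(\theta)-\kappa(\theta)=\int_0^\theta t\kappa''(t)\,dt .$$

We say that $T$ has \emph{index} $\alpha\in[0,2]$ if, under $\PP$, the function $x\mapsto\E\min(T,x)^2$ is regularly varying at infinity with exponent $2-\alpha$. For $\alpha<2$ this means that $\PP(T>x)$ is regularly varying with exponent $-\alpha$. Index $2$ means that $T$ is in the domain of attraction of the normal law, which includes the case $\E T^2<\infty$.

When the variance is infinite, the nuisance parameters cost nothing. This does not require an index.

\begin{Prop}\label{nuis}
If $\E T^2=\infty$ and $0\le\theta_n\to0$, then $W_n(\theta_n)-W_n^0(\theta_n)\to0$ in probability under $\PP_{\theta_n}$.
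\end{Prop}

We now describe the model that replaces the Gaussian shift. For $0<\alpha\le2$ let
$$k(z):=\frac{z^\alpha-z}{\alpha-1},\qquad z\ge0 .$$
Formulas at $\alpha=1$ are always understood as limits, so that $k(z)=z\log z$ there. The function $k$ is the cumulant generating function of a stable law $\QQ_0$ totally skewed to the left. The limit model consists of one observation $Y$ from $\QQ_\tau(dy):=e^{\tau y-k(\tau)}\QQ_0(dy)$, $\tau\ge0$. Almost surely $Y<k'(\infty)$, and for $y<k'(\infty)$ we put
$$K_\tau(y):=\sup_{z\ge0}\{(z-\tau)y-k(z)+k(\tau)\}.$$
The maximizer $m=m(y)\ge0$ does not depend on $\tau$, and $K_0(y)=m^\alpha$. Let $W_{\alpha,\tau}$ have the law of $2K_\tau(Y)$ under $\QQ_\tau$, and let $W_{\alpha,\infty}\sim\chi^2_1$.

\begin{Prop}\label{conv}
Let $T$ have index $\alpha>0$.
\begin{itemize}
\item[(i)] If $\E T^2=\infty$, $\theta_n\to0$ and $nD(\theta_n)\to\tau^\alpha\in[0,\infty]$, then $W_n(\theta_n)\to W_{\alpha,\tau}$ in law under $\PP_{\theta_n}$.
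\item[(ii)] If $(\theta_n)$ is bounded, every subsequence has a further subsequence along which $W_n(\theta_n)\to W_{\alpha,\tau}$ in law under $\PP_{\theta_n}$, for some $\tau\in[0,\infty]$. If $\theta_n\equiv0$, then $\tau=0$.
\end{itemize}
\end{Prop}

For $0<u<\pi/\max(1,\alpha)$ define
$$h_\alpha(u):=\left(\frac{\sin\alpha u}{\alpha\sin u}\right)^{\alpha/(\alpha-1)}\frac{(\alpha-1)\sin u}{\sin((\alpha-1)u)} .$$
Set $h_\alpha=0$ on the rest of $(0,\pi)$, and $h_0\equiv1$. Up to normalization, $1/h_\alpha$ is the function appearing in the representations of stable laws of Kanter~(1975) and Zolotarev~(1986).

\begin{theor}\label{class}
Under $\PP$, the statistic $W_n(0)$ converges in law if and only if $T$ has an index. If this index is $\alpha$, the limit is
$$W_\alpha:=2\,\mathcal E\,h_\alpha(V),$$
where $\mathcal E$ is standard exponential, $V$ is uniform on $(0,\pi)$, and the two are independent. For every $c>0$, the probability
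\begin{equation}\label{tail}
\Pr(W_\alpha>c)=\frac1\pi\int_0^{\pi/\max(1,\alpha)}\exp\left(-\frac{c}{2h_\alpha(u)}\right)du
\end{equation}
is continuous and strictly decreasing in $\alpha\in[0,2]$. Moreover
$$W_0\sim\chi^2_2,\qquad W_{1/2}\sim\chi^2_1,\qquad W_2\sim\tfrac12\chi^2_0+\tfrac12\chi^2_1 .$$
\end{theor}

Chernoff's mixture is thus the limit exactly when $T$ is attracted to the normal law. For any smaller index his test rejects too often. At the nominal level $5\%$, its limiting size is $10\%$ for $\alpha=1/2$ and about $26\%$ for $\alpha=0$.

\section{An exact chi-square bound and the validity of Wilks' intervals.}\label{sec:wilks}

The coverage of the interval $\{\theta:W_n(\theta)\le c\}$ involves all the laws $W_{\alpha,\tau}$, and not only those at $\tau=0$ and $\tau=\infty$. The next theorem controls them all.

\begin{theor}\label{exact}
Let $0<\alpha\le2$. The inequality
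$$\Pr(W_{\alpha,\tau}>c)\le\Pr(\chi^2_1>c)$$
holds for all $\tau\ge0$ and $c>0$ if and only if $\alpha\ge1/2$. Equality holds for all $\tau$ and $c$ if and only if $\alpha=1/2$.
\end{theor}

This is also a finite-sample result. Since $nk(z)-k(n^{1/\alpha}z)$ is linear in $z$, the likelihood ratio statistic of $n$ observations from $\QQ_\tau$ has the law of $W_{\alpha,n^{1/\alpha}\tau}$. The bound therefore holds for every $n$ in the Tweedie models with known dispersion and variance power at least $3$ or at most $0$.

The reason for the threshold is geometric. The graph of $k$ is an arc of a parabola for $\alpha=1/2$ and for $\alpha=2$. Between these values, $k$ is a positive mixture of IG cumulant functions, up to an affine term. Our proof writes the coverage probability as an average of angles between complex roots, and compares each angle with the one that a parabola would give.

\begin{theor}\label{unif}
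Let $T$ have index $\alpha\in[0,2]$. Fix $c>0$ and $0<\theta_1<\infty$, and let $\pi_n(\theta):=\PP_\theta(W_n(\theta)>c)$ be the non-coverage probability.
\begin{itemize}
\item[(i)] If $\alpha\ge1/2$, then $\sup_{0\le\theta\le\theta_1}\pi_n(\theta)\to\Pr(\chi^2_1>c)$.
\item[(ii)] If $\alpha<1/2$, then $\lim_n\pi_n(0)>\Pr(\chi^2_1>c)$.
\item[(iii)] $\pi_n(\theta)\to\Pr(\chi^2_1>c)$ uniformly on $[0,\theta_1]$ if and only if $\alpha=1/2$.
\end{itemize}
\end{theor}

Removing $\theta=0$ from the model does not repair (ii). For fixed $n$, the laws $\PP_\theta$ tend to $\PP$ in total variation as $\theta\to0$, and the concave profile likelihood is right-continuous at $0$ when its maximizer there is a regular point.

\section{Efficient tests for gamma distributions within the GIG model.}\label{sec:gig}

We first state the optimality result in the general setting. Fix a level $0<\varepsilon<1/2$, and let $c(\alpha)>0$ be the value of $c$ at which (\ref{tail}) equals $\varepsilon$.

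\begin{theor}\label{opt}
Let $T$ have index $\alpha>0$ and $\E T^2=\infty$. Let $\hat\alpha_n\in[0,2]$ be consistent for $\alpha$ under $\PP$, and consider the test that rejects $\theta=0$ when $W_n(0)>c(\hat\alpha_n)$.
\begin{itemize}
\item[(i)] Its size under $\PP$ tends to $\varepsilon$.
\item[(ii)] If $nD(\theta_n)\to\tau^\alpha<\infty$, its power under $\PP_{\theta_n}$ tends to
$$\QQ_\tau\big\{Y>k'\big((c(\alpha)/2)^{1/\alpha}\big)\big\}.$$
\item[(iii)] No sequence of tests with asymptotic size at most $\varepsilon$ under $\PP$ has larger limiting power against these alternatives, even if it uses the true nuisance value.
\end{itemize}
\end{theor}

Now let $\PP$ be the gamma law with shape $p$ and rate $a/2$, and take $U=(\log X,X)'$, $T=1/(2X)$ and $\theta=b$. This gives the GIG model, and Assumption~A holds. Since $\PP(T>x)$ is asymptotic to a multiple of $x^{-p}$, the index is $\min(p,2)$. The map $X\mapsto1/X$ transfers each statement to the other boundary.

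\begin{cor}
In the GIG model with all three parameters unknown, fix $p>0$ and $a>0$. Under $b=0$, the likelihood ratio statistic for the gamma hypothesis tends in law to $W_{\min(p,2)}$. The $\chi^2_1$ likelihood intervals for $b$ keep their asymptotic level uniformly on $0\le b\le b_1$ if and only if $p\ge1/2$. Likewise, for fixed $p<0$ and $b>0$, the intervals for $a$ keep their level uniformly on $0\le a\le a_1$ if and only if $p\le-1/2$. They are uniformly asymptotically exact only in the IG case $p=-1/2$.
\end{cor}

For $p<2$, the simplicity sought by Koudou and Ley~(2013) is available at the boundary as well. Put
$$C_p:=\frac{\Gamma(2-p)}{\Gamma(1+p)},\qquad G:=\frac2{an}\sum_{i=1}^n\frac1{X_i},\qquad
\widetilde W_n(p,a):=2nC_p\left(\frac{(1-(p-1)G)_+}{p\,C_p}\right)^{p/(p-1)} .$$
At $p=1$ this reads $\widetilde W_n=2ne^{-G-2\gamma}$, with $\gamma$ Euler's constant.

\begin{Prop}\label{simple}
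Under a gamma law with $0<p<2$, if $\hat p$ and $\hat a$ are root-$n$ consistent, then $\widetilde W_n(\hat p,\hat a)-W_n(0)\to0$ in probability. Consequently the test $\widetilde W_n(\hat p,\hat a)>c(\hat p)$ has the properties of Theorem~\ref{opt} against $b_n=4\tau a^{-1}(nC_p)^{-1/p}$.
\end{Prop}

The test may be defined arbitrarily on the event $\hat p\ge2$, whose probability tends to zero. With the moment estimators $\hat p=\bar X^2/s^2$ and $\hat a=2\bar X/s^2$, where $s^2$ is the sample variance, it needs neither Bessel functions nor likelihood maximization. The alternatives it detects are at distance $n^{-1/p}$, which is smaller than $n^{-1/2}$.

The power laws with cutoff, proportional to $x^{-\lambda}e^{-\theta x}$ on $[1,\infty)$ or on the positive integers, are covered by $U=\log X$ and $T=X$. For an unknown exponent $\lambda>1$, the index is $\min(\lambda-1,2)$ and (\ref{tail}) gives the asymptotic p-value for the absence of a cutoff. Calibration by $\chi^2_1$ is asymptotically conservative for $\lambda>3/2$ and invalid for $\lambda<3/2$.

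\section{Future research.}\label{sec:future}

Our uniformity is in $\theta$, for a fixed nuisance value. Uniformity in both parameters, and boundaries involving several heavy-tailed statistics, are not treated here. It would also be interesting to know whether Theorem~\ref{exact} extends to the exponential family generated by any convolution of IG laws. Part~(i) of Lemma~\ref{parab} below uses only that structure, whereas our proof of Part~(ii) uses the form of $k$.

\appendix
\section{Appendix.}

We use the continuity theorem in the following form: if moment generating functions converge on an open interval to that of a probability law, then the laws converge weakly (Mukherjea \emph{et al.}~2006). Write
$$\iota(\theta):=\frac{\theta D'(\theta)}{D(\theta)}=\frac{\theta^2\kappa''(\theta)}{D(\theta)},\qquad g(x):=1-(1+x)e^{-x}\ge e^{-x}\Big(\frac{x^2}2+\frac{x^3}6\Big).$$

\begin{lem}\label{rv}
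Let $\E T^2=\infty$. As $\theta\to0$, we have $\kappa''(\theta)\sim\E[T^2e^{-\theta T}]$ and $D(\theta)\sim\E g(\theta T)$, so that $\limsup\iota(\theta)\le2$. Moreover, $T$ has index $\alpha$ if and only if $D$ is regularly varying at $0$ with exponent $\alpha$, if and only if $\iota(\theta)\to\alpha$.
\end{lem}

\noindent{\sc Proof.} The function $M(\theta)=\E[T^2e^{-\theta T}]$ is decreasing and tends to infinity at $0$. For each $x$ we have $\E[Te^{-\theta T}]\le x+\{\PP(T>x)M(\theta)\}^{1/2}$. Hence $\kappa''\sim M$, and
$$D(\theta)\sim\int_0^\theta tM(t)\,dt=\E g(\theta T)=\theta^2\int_0^\infty e^{-\theta x}x\,\PP(T>x)\,dx .$$
As $\E\min(T,x)^2=2\int_0^xt\,\PP(T>t)\,dt$, the first equivalence is Karamata's Tauberian theorem. Regular variation of $D$ gives $\iota\to\alpha$ by the monotone density theorem, applied in the variable $\theta^2$ (Bingham \emph{et al.}~1987, Section~1.7). The converse follows by integrating $\iota(\theta)/\theta$. \cqfd

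\noindent{\sc Proof of Proposition~\ref{nuis}.} Let $f_\theta=(d\PP_\theta/d\PP)^{1/2}$ and $\mu(\theta)=\E_\theta U$. For fixed $M$, the set
$$\Theta_n=\{\theta\ge0:\ n(1-\E f_\theta f_{\theta_n})\le M\}$$
is an interval, by convexity of $\kappa$, and it shrinks to $0$. We claim that
\begin{equation}\label{orth}
\sup_{\theta\in\Theta_n}\sqrt n\,|\mu(\theta)-\mu(\theta_n)|\to0 .
\end{equation}
Take $t_n\in\Theta_n$. The functions $e_n=\sqrt n(f_{t_n}-f_{\theta_n})$ are bounded in $L^2(\PP)$. Pointwise, $e_n=(1+o(1))(a_n-b_nT)$ for some constants $a_n,b_n$. Since $T$ is not constant, Fatou's lemma shows that these constants are bounded and that each limit point $(a,b)$ satisfies $a-bT\in L^2(\PP)$. Thus $b=0$, and $e_n\to a$ weakly in $L^2(\PP)$ along the subsequence. The identity $\E[e_n(f_{t_n}+f_{\theta_n})]=0$ gives $a=0$. Finally, $U(f_{t_n}+f_{\theta_n})\to2U$ in $L^2(\PP)$, and its inner product with $e_n$ is $\sqrt n(\mu(t_n)-\mu(\theta_n))$. This proves (\ref{orth}).

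Since $T\ge0$, dominated convergence makes $\partial^2_\psi\kappa$ continuous at the origin. With $\Sigma={\rm Var}\,U$,
\begin{equation}\label{expa}
\kappa(\psi,\theta)=\kappa(\theta)+\psi'\mu(\theta)+\tfrac12\psi'\Sigma\psi+o(|\psi|^2),\qquad(\psi,\theta)\to0 .
\end{equation}
Put $A_n(\theta)=l_n(0,\theta)-l_n(0,\theta_n)$ and $C_n(\psi)=l_n(\psi,\theta_n)-l_n(0,\theta_n)$. By (\ref{orth}) and (\ref{expa}),
\begin{equation}\label{split}
l_n(\psi,\theta)-l_n(0,\theta_n)=A_n(\theta)+C_n(\psi)+o(1)
\end{equation}
uniformly on the box $\{|\psi|\le M/\sqrt n\}\times\Theta_n$.

It remains to localize the suprema. Chernoff's bound gives $\PP_{\theta_n}(\sup A_n>t)\le2e^{-t}$. Also $C_n(w/\sqrt n)=w'N_n-w'\Sigma w/2+o(1)$ locally uniformly in $w$, with $N_n$ tight. At a nonzero endpoint $\theta$ of $\Theta_n$, Markov's inequality for $e^{A_n/2}$ gives $\PP_{\theta_n}(A_n(\theta)>-M)\le e^{-M/2}$. Take $M$ large and then $n$ large. With probability close to one, the concave functions $A_n$, $C_n$ and (\ref{split}) are negative on the boundaries of $\Theta_n$, of the ball and of the box respectively, boundaries being relative to $\{\theta\ge0\}$. They vanish at the true parameter, so their suprema are attained in these sets. Then (\ref{split}) gives $W_n(\theta_n)=2\sup A_n+o(1)$. \cqfd

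\noindent{\sc Proof of Proposition~\ref{conv}.} For Part~(i) it suffices to study $W_n^0$. Define $\delta_n$ by $nD(\delta_n)=1$. Lemma~\ref{rv} gives $\tau_n:=\theta_n/\delta_n\to\tau$. Under $\PP$, the variable $Y_n=-\delta_n\sum T_i-n\kappa(\delta_n)$ has cumulant generating function
$$k_n(z)=n\{\kappa(\delta_nz)-z\kappa(\delta_n)\}=z\int_1^z\frac{nD(\delta_nt)}{t^2}\,dt\longrightarrow k(z),\qquad z>0 .$$
As $k_n(0)=k(0)=0$ and $k$ is continuous, convexity makes the convergence uniform on compact subsets of $[0,\infty)$. If $\tau<\infty$, the law of $Y_n$ under $\PP_{\theta_n}$ therefore tends to $\QQ_\tau$. The Legendre transforms of the $k_n$ converge locally uniformly on $(-\infty,k'(\infty))$, and
$$W^0_n(\theta_n)=2\sup_{z\ge0}\{(z-\tau_n)Y_n-k_n(z)+k_n(\tau_n)\}.$$
This settles the case $\tau<\infty$.

If $\tau=\infty$, put $\sigma_n^2=n\kappa''(\theta_n)$. Then $\theta_n^2\sigma_n^2=nD(\theta_n)\iota(\theta_n)\to\infty$. Since $\kappa''$ is regularly varying, $\kappa''(\theta_n+z/\sigma_n)\sim\kappa''(\theta_n)$ locally uniformly in $z\in\R$. The cumulant generating function of the standardized sum thus tends to $z^2/2$ on $\R$, and the same argument gives the limit $\chi^2_1$.

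For Part~(ii), pass to a subsequence with $\theta_n\to\theta_*$. The cases not covered by Part~(i) are $\theta_*>0$ and $\E T^2<\infty$, and they are classical. Near $\theta_*$ in $[0,\infty)$, the function $\kappa$ is $C^2$, $\mu$ is $C^1$, the analogue of (\ref{expa}) holds, and $|U|^2+T^2$ is uniformly integrable. The concave local log-likelihood hence converges to that of a nonsingular Gaussian shift. Along a further subsequence, $W_n(\theta_n)$ tends in law to
\begin{equation}\label{gauss}
N^2-\min(N+d,0)^2,\qquad N\sim\mathcal N(0,1),
\end{equation}
where $d\in[0,\infty]$ is a positive multiple of $\lim\sqrt n\,\theta_n$. This is the law of $W_{2,d/\sqrt2}$, and it is $\chi^2_1$ when $\theta_*>0$. \cqfd

We turn to the limit model, using the steepest descent path that is classical for stable densities (Zolotarev~1986). Write $\log(u/\sin u)=\sum_{j\ge1}c_ju^{2j}$, where all $c_j>0$, and $S_j(\alpha)=1+\alpha+\dots+\alpha^{2j-1}$. For $0<u<\pi/\max(1,\alpha)$,
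\begin{align}
R_\alpha(u)&:=\Big(\frac{\alpha\sin u}{\sin\alpha u}\Big)^{1/(\alpha-1)}=\exp\sum_jc_jS_j(\alpha)u^{2j},\label{serR}\\
-\log h_\alpha(u)&=\sum_jc_j\{\alpha S_j(\alpha)+1-(\alpha-1)^{2j}\}u^{2j}.\label{serh}
\end{align}
Each expression in braces vanishes at $\alpha=0$ and is strictly increasing on $[0,2]$. For $\alpha>0$, the function $h_\alpha$ decreases from $1$ to $0$ on this range of $u$.

Extend $k$ analytically to $\mathbb C\setminus(-\infty,0]$. For $y<k'(\infty)$ and $m=m(y)$, put
$$B(z):=k(z)-k(m)-y(z-m),\qquad\mbox{so that } B(\tau)=K_\tau(y).$$

\begin{lem}\label{cont}
Let $0<\alpha<2$. For each $s>0$, the equation $B(Z)=-s$ has exactly one root $Z=Z(y,s)$ with $\eta:=\im Z>0$, and $\partial_s\eta>0$. If $m>0$, then
\begin{equation}\label{par}
Z=mR_\alpha(u)e^{iu},\qquad s+m^\alpha=m^\alpha/h_\alpha(u),
\end{equation}
for some $0<u<\pi/\max(1,\alpha)$. If $m=0$, then $\alpha>1$ and $\arg Z\ge\pi/\alpha$. For $K_\tau(y)<v$, let $\varphi(y,v)\in(0,\pi)$ be the argument of $Z(y,v-K_\tau(y))-\tau$. Then $\partial_y\varphi=-\partial_s\eta$ and, for $t>0$,
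\begin{equation}\label{angle}
\QQ_\tau(K_\tau(Y)>t)=\frac1\pi\int_t^\infty e^{-v}\int_{\{t<K_\tau<v\}}|\partial_y\varphi(y,v)|\,dy\,dv .
\end{equation}
\end{lem}

\noindent{\sc Proof.} For $z=Re^{iu}$ with $0<u<\pi$, the condition $\im B(z)=0$ reads
$$R^{\alpha-1}\frac{\sin\alpha u}{\sin u}=1+(\alpha-1)y .$$
If $m>0$, the right side equals $\alpha m^{\alpha-1}$, and $R=mR_\alpha(u)$. If $m=0$, then $\alpha>1$ and the right side is nonpositive. The solutions then form the ray $u=\pi/\alpha$ or a graph over $\pi/\alpha<u<\pi$. In all cases they form one curve from $m$ to infinity, on which
$$m^\alpha-B(z)=yz-k(z)=R^\alpha\frac{\sin((\alpha-1)u)}{(\alpha-1)\sin u}.$$
We have $\im B'=\im k'>0$ in the upper half-plane. So $B$ is strictly monotone along the curve, and it goes from $0$ to $-\infty$. This gives the root and (\ref{par}). Also $\partial_sZ=-1/B'(Z)$ has positive imaginary part.

By Fourier inversion, the density of $\QQ_\tau$ at $y$ is
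$$\frac{e^{-K_\tau(y)}}{2\pi i}\int_{i\R}e^{B(z)}\,dz=\frac{e^{-K_\tau(y)}}\pi\int_0^\infty e^{-s}\,\partial_s\eta\,ds .$$
Here the contour has been moved to the curve and its conjugate. This is allowed because $\re B(z)$ is at most a negative multiple of $|z|^\alpha$ on large circular arcs joining the curve to the imaginary axis.

For fixed $v=s+K_\tau(y)$, the root solves $k(Z)-k(\tau)-y(Z-\tau)+v=0$. Hence $\partial_y\log(Z-\tau)=1/B'(Z)$, and so $\partial_y\varphi=-\partial_s\eta$. Tonelli's theorem gives (\ref{angle}). \cqfd

\noindent{\sc Proof of Theorem~\ref{class}.} The monotonicity and continuity in $\alpha$ follow from (\ref{serh}) and dominated convergence. We have $h_{1/2}(u)=\cos^2(u/2)$, and $h_2(u)=\cos^2u$ for $u<\pi/2$. The special cases follow from the polar form of a standard Gaussian vector in the plane.

Suppose that $T$ has index $\alpha\in(0,2)$. By Proposition~\ref{conv}, the limit is $W_{\alpha,0}$. For $\tau=0$, formula (\ref{par}) says that $K_0(y)=vh_\alpha(\varphi)$. The inner integral in (\ref{angle}) is therefore the length of $\{u:vh_\alpha(u)>t\}$, and $W_{\alpha,0}$ has the law of $W_\alpha$. For $\alpha=2$, use (\ref{gauss}) with $d=0$.

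For $\alpha=0$ and for the converse we may assume $\E T^2=\infty$. By Proposition~\ref{nuis} it suffices to study $L_n=W_n^0(0)/2$. Let $\theta>0$, $t=nD(\theta)$ and $\xi=-\theta\sum(T_i-\E_\theta T)$. The log-likelihood ratio of $\PP_\theta$ to $\PP$ is $t+\xi$, and $\{L_n\ge t\}=\{\xi\ge0\}$. Thus
\begin{equation}\label{tilt}
\PP(L_n\ge t)=e^{-t}\,\E_\theta[e^{-\xi};\,\xi\ge0],\qquad {\rm Var}_\theta\,\xi=t\,\iota(\theta).
\end{equation}

Let the index be $0$. Fix $t$ and choose $\theta$ with $nD(\theta)=t$. Then $\xi\to0$ in probability under $\PP_\theta$. For $t'<t$,
$$\PP(L_n\ge t')\ge\PP(t+\xi\ge t')=e^{-t}\,\E_\theta[e^{-\xi};\,\xi\ge t'-t]\to e^{-t}.$$
Together with $\PP(L_n\ge t)\le e^{-t}$, this gives the limit $\chi^2_2$.

Conversely, suppose that $L_n\to L$ in law. Let $\theta_j\to0$ be a sequence along which $\iota(\theta_j)\to\iota_*>0$. We show that the law of $L$ determines $\iota_*$. By Lemma~\ref{rv} and the lower bound on $g$, the measures
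$$\nu_j(dx)=x^2e^{-x}\,\PP(\theta_jT\in dx)/D(\theta_j)$$
have masses tending to $\iota_*$ and bounded first moments. Along a subsequence they converge weakly to a measure $\nu$ of mass $\iota_*$. The second derivative of
$$\Lambda_j(z)=\{\kappa(\theta_j(1+z))-\kappa(\theta_j)-z\theta_j\kappa'(\theta_j)\}/D(\theta_j)$$
is $(1+o(1))\int e^{-zx}\nu_j(dx)$, locally uniformly in $z\ge0$. Hence
$$\Lambda_j(z)\to\Lambda(z):=\int\frac{e^{-zx}-1+zx}{x^2}\,\nu(dx).$$
This is the Laplace exponent of a centered L\'evy process $(\xi_t)$ with no positive jumps and variance $\iota_*t$.

Apply (\ref{tilt}) with $\theta_j$ and $n_j=\lceil t/D(\theta_j)\rceil$. The variable $\xi$ tends in law to $\xi_t$. At each continuity point $t>0$ of the law of $L$, we get
$$\E[e^{-\xi_t};\,\xi_t>0]\le e^t\Pr(L>t)\le\E[e^{-\xi_t};\,\xi_t\ge0].$$
Let $\Phi$ be the inverse of $\Lambda$. For $\sigma>0$, the measure $\int_0^\infty e^{-\sigma t}\Pr(\xi_t\in dx)\,dt$ is absolutely continuous, with density $\Phi'(\sigma)e^{-\Phi(\sigma)x}$ on $x>0$ (Kyprianou~2014, Corollary~8.9). Therefore
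$$\int_0^\infty e^{(1-\sigma)t}\Pr(L>t)\,dt=\frac{\Phi'(\sigma)}{1+\Phi(\sigma)}\sim\frac1{\sqrt{2\iota_*\sigma}},\qquad\sigma\to0 .$$
So $\iota$ has at most one positive limit point at $0$. It is continuous and bounded near $0$, so its limit points form an interval. Hence $\iota$ converges, and $T$ has an index by Lemma~\ref{rv}. \cqfd

The next lemma is the comparison with a parabola. Both of its parts are identities when $\alpha=1/2$.

\begin{lem}\label{parab}
Let $1/2<\alpha<2$, $s>0$ and $Z=Z(y,s)$. Put $q=(m-\re Z)/s$ and
$$F(x)=\frac{x-m-qB(x)}{\sgn(x-m)\sqrt{B(x)}},\qquad x>0,$$
extended by continuity at $x=m$. Then
\begin{itemize}
\item[(i)] $\partial_s\eta\ge\eta/(2s)$;
\item[(ii)] $F(x)\le F_0:=\eta/\sqrt s$ for all $x>0$.
\end{itemize}
\end{lem}

\noindent{\sc Proof.} (i) For these $\alpha$, a beta integral gives
$$k''(z)=\alpha z^{\alpha-2}=\frac12\int_0^\infty(z+x)^{-3/2}\,\nu(dx),$$
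where $\nu$ is a positive multiple of $x^{\alpha-3/2}dx$. Write $\sqrt{Z+x}=\zeta_1+i\zeta_2$, so that $\zeta_1,\zeta_2>0$ and $2\zeta_1\zeta_2=\eta$. Then
$$B(z)+s=\int B_x(z)\,\nu(dx),\qquad B_x(z):=\frac{(\sqrt{z+x}-\zeta_1)^2+\zeta_2^2}{\zeta_1}.$$
Indeed, the integrand is $O(x^{-3/2})$ at infinity, the two sides have the same second derivative, and both vanish at $Z$ and $\bar Z$. Taking $z=m$ gives
$$s\ge\int\frac{\zeta_2^2}{\zeta_1}\,d\nu=\frac\eta2\int\frac{\zeta_2}{\zeta_1^2}\,d\nu .$$
Since $B_x'(Z)=i\zeta_2/\{\zeta_1(\zeta_1+i\zeta_2)\}$, the Cauchy--Schwarz inequality yields
$$\frac1{\partial_s\eta}=\frac{|B'(Z)|^2}{\im B'(Z)}\le\int\frac{|B_x'(Z)|^2}{\im B_x'(Z)}\,d\nu=\int\frac{\zeta_2}{\zeta_1^2}\,d\nu\le\frac{2s}\eta .$$

(ii) We first show that
\begin{equation}\label{left}
\re Z<m,\qquad\mbox{and}\qquad\re Z^\alpha<m^\alpha\ \mbox{ if }\alpha<1 .
\end{equation}
If $m=0$, this follows from $\arg Z\ge\pi/\alpha>\pi/2$. If $m>0$, use (\ref{par}), and note that $1/\cos u=R_2(u)$. By (\ref{serR}) we have $R_\alpha(u)<R_2(u)$ for $u<\pi/2$. Similarly $R_\alpha(u)^\alpha=R_{1/\alpha}(\alpha u)<R_2(\alpha u)$ for $\alpha u<\pi/2$. For larger angles the real parts are nonpositive. This proves (\ref{left}), and in particular $q>0$.

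It follows that $F(x)\to-\infty$ as $x\to\infty$. For $\alpha\ge1$ this holds because $B(x)/x\to\infty$. For $\alpha<1$ we have
$$B(z)=B'(\infty)(z-m)-\frac{z^\alpha-m^\alpha}{1-\alpha}.$$
The real part of $B(Z)=-s$, together with (\ref{left}), gives $qB'(\infty)>1$, which suffices.

Now consider
$$H(z)=(z-m-qB(z))^2-F_0^2B(z).$$
It vanishes at $Z$ and $\bar Z$, and equals $B(F^2-F_0^2)$ on $(0,\infty)$. Suppose that $F>F_0$ somewhere. To the right of that point, $F$ takes both values $F_0$ and $-F_0$.
\begin{itemize}
\item If $m>0$, then $F$ is real analytic and $B$ has a double zero at $m$. So $H$ has four positive zeros, counted with multiplicity.
\item If $m=0$, then $F(0+)=0$ because $1<\alpha<2$. So $H$ has three positive zeros. In addition $H(z)=O(|z|)$ at the origin, which we count as a fourth zero.
\end{itemize}
Let $\Pi$ be the monic real polynomial of degree six with these four zeros and $Z,\bar Z$. The quotient $H/\Pi$ is analytic in the slit plane and bounded near $0$. At infinity it is $O(|z|^{2\max(1,\alpha)-6}\log^2|z|)$. Integrating $z^jH/\Pi$ around the slit gives
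\begin{equation}\label{mom}
\int_0^\infty t^j\,\frac{\im H(-t+i0)}{\Pi(-t)}\,dt=0
\end{equation}
for $j=0,1$, and also for $j=2$ if $\alpha<3/2$.

We have $\Pi(-t)>0$ and $\im B(-t+i0)=t^\alpha\sin(\pi\alpha)/(\alpha-1)<0$. Moreover $\im H(-t+i0)=J(t)\im B(-t+i0)$, where
$$J(t)=2q\{t+m+q\re B(-t+i0)\}-F_0^2,\qquad J''(t)=2q^2\alpha t^{\alpha-2}\cos\pi\alpha .$$
If $\alpha<3/2$, then $J$ is strictly concave and changes sign at most twice. If $\alpha\ge3/2$ and $m>0$, then
$$\re B(-t+i0)=\frac{t^\alpha\cos\pi\alpha+\alpha m^{\alpha-1}t}{\alpha-1}+m^\alpha,$$
so $J$ is strictly increasing. If $\alpha\ge3/2$ and $m=0$, then $J$ is convex with $J(0)<0$. In these last two cases $J$ changes sign at most once.

In every case $J\not\equiv0$, and there is a nonzero polynomial with the same signs as $J$ whose degree is allowed in (\ref{mom}). This contradicts (\ref{mom}). \cqfd

\noindent{\sc Proof of Theorem~\ref{exact}.} Theorem~\ref{class} settles the case $\tau=0$, and hence both ``only if'' statements. For $\alpha=2$, see (\ref{gauss}). For $\alpha=1/2$ and $\tau>0$, the variable $S=2-Y$ is inverse Gaussian, and $2K_\tau(Y)=2(1-\sqrt\tau S)^2/S$ is Shuster's~(1968) $\chi^2_1$ pivot.

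Let $1/2<\alpha<2$, and fix $\tau>0$ and $v>0$. Since $K_\tau'(y)=m-\tau$, the signed root $r=\sgn(m-\tau)\sqrt{K_\tau(y)}$ increases from $-\sqrt v$ to $\sqrt v$ on the interval $\{K_\tau<v\}$. For $r\ne0$,
$$\frac{dr}{dy}=\frac\rho2,\qquad\rho:=\frac{m-\tau}r>0 .$$
Parametrize this interval by $\beta\in(0,\pi)$, with $r=\sqrt v\cos\beta$. Then $s=v-r^2$ satisfies $\sqrt s=\sqrt v\sin\beta$. We now regard $\varphi$ as a function of $\beta$. Lemmas~\ref{cont} and \ref{parab}(i) give
\begin{equation}\label{one}
\frac{d\varphi}{d\beta}=\frac{2\sqrt s}\rho\,\partial_s\eta\ge\frac\eta{\rho\sqrt s}.
\end{equation}
Lemma~\ref{parab}(ii) at $x=\tau$ reads $\rho+qr\le\eta/\sqrt s$. Put $\omega=\varphi-\beta$. Since $\re(Z-\tau)=\rho r-qs$,
\begin{equation}\label{two}
\cos\omega=\frac{r(\rho r-qs)+\sqrt s\,\eta}{\sqrt v\,|Z-\tau|}\ge\frac{\rho\sqrt v}{|Z-\tau|}>0 .
\end{equation}
In particular $|\omega|<\pi/2$. Multiplying (\ref{one}) by (\ref{two}) gives
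$$\Big(1+\frac{d\omega}{d\beta}\Big)\cos\omega\ge\frac{\sin\varphi}{\sin\beta}=\cos\omega+\cot\beta\,\sin\omega .$$
This says that $\sin\omega/\sin\beta$ has nonnegative derivative for $\beta\ne\pi/2$. By continuity it is nondecreasing on $(0,\pi)$. Hence $\omega(\pi-\beta)\ge\omega(\beta)$ for $\beta<\pi/2$, that is,
$$\varphi(\pi-\beta)-\varphi(\beta)\ge\pi-2\beta .$$

For $0<t<v$ take $\beta=\arccos\sqrt{t/v}$. The left side is then the variation of $\varphi$ over $\{K_\tau\le t\}$. The total variation of the monotone function $\varphi$ is at most $\pi$, so the inner integral in (\ref{angle}) is at most $2\beta$. Therefore
$$\Pr(W_{\alpha,\tau}>2t)\le\frac2\pi\int_t^\infty e^{-v}\arccos\sqrt{t/v}\,dv=\Pr\{\mathcal E\cos^2(V/2)>t\}=\Pr(\chi^2_1>2t).$$
\cqfd

\noindent{\sc Proof of Theorem~\ref{unif}.} The laws $W_{\alpha,\tau}$ have no atom in $(0,\infty)$. Let $\alpha\ge1/2$ and let $(\theta_n)$ be any sequence in $[0,\theta_1]$. By Proposition~\ref{conv}(ii) and Theorem~\ref{exact}, every limit point of $\pi_n(\theta_n)$ is at most $\Pr(\chi^2_1>c)$, with equality if $\alpha=1/2$. The constant sequence $\theta_1$ attains the bound, by Wilks' theorem. This proves (i) and the ``if'' part of (iii). The remaining statements follow from Theorem~\ref{class}. \cqfd

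\noindent{\sc Proof of Theorem~\ref{opt}.} The function $c(\cdot)$ is continuous, so (i) follows from Theorem~\ref{class}. By Proposition~\ref{nuis}, the test agrees with $\phi_n^0=1\{W_n^0(0)>c(\alpha)\}$ with $\PP$-probability tending to one. The same holds under $\PP_{\theta_n}$, because a bounded divergence $nD(\theta_n)$ implies contiguity. The proof of Proposition~\ref{conv} shows that $W_n^0(0)$ tends in law under $\PP_{\theta_n}$ to $2m(Y)^\alpha$, with $Y\sim\QQ_\tau$. This gives (ii).

The test $\phi_n^0$ rejects for small values of $\sum T_i$. It is therefore a Neyman--Pearson test of $\PP$ against $\PP_{\theta_n}$, of size $\varepsilon_n\to\varepsilon$. A competing test can be multiplied by a factor tending to one so that its size is at most $\varepsilon_n$. This gives (iii). \cqfd

\noindent{\sc Proof of Proposition~\ref{simple}.} Rescale to $T=2/(aX)$ and $\theta=ab/4$, so that $G$ is the sample mean of $T$. Lemma~\ref{rv} gives $D(\theta)\sim C_p\theta^p$. With $\mathcal K_p$ the modified Bessel function, its expansion at $0$ gives
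$$\kappa(\theta)=\log\frac{2\theta^{p/2}\mathcal K_p(2\sqrt\theta)}{\Gamma(p)}=\tilde\kappa(\theta)+o(\theta^p),\qquad\tilde\kappa(\theta):=\frac{C_p\theta^p-\theta}{p-1}.$$
Direct maximization shows that $\widetilde W_n(p,a)=2n\sup_{\theta\ge0}\{-\theta G-\tilde\kappa(\theta)\}$. Also $n(\kappa-\tilde\kappa)(\delta_nz)\to0$ locally uniformly in $z$. The convexity argument of Proposition~\ref{conv} then gives $\widetilde W_n(p,a)-W_n^0(0)\to0$ in probability.

We now substitute the estimators. If $p>1$, the variable $n^{1-1/p}(1-(p-1)G)$ is tight. The substitution changes it by $o_\PP(1)$, because $1-1/p<1/2$, and $\widetilde W_n$ is a continuous function of this variable and of $p$. If $p\le1$, the gradient of $\log\widetilde W_n$ is $O_\PP(\log^2n)$ on root-$n$ neighborhoods of $(p,a)$. Indeed, $\log G=O_\PP(\log n)$ for $p<1$, and $G=O_\PP(\log n)$ for $p=1$. In both cases the substitution is negligible. Proposition~\ref{nuis} and contiguity complete the proof. \cqfd

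\noindent{\bf References}
\begin{enumerate}
\item[] Andrews, D. W. K. (2001). Testing when a parameter is on the boundary of the maintained hypothesis. \emph{Econometrica} {\bf 69}, 683--734.
\item[] Barndorff-Nielsen, O. E. (1978). \emph{Information and exponential families in statistical theory}. Wiley, Chichester.
\item[] Battey, H., McCullagh, P. and Xiang, D. (2024). Non-standard boundary behaviour in two-component mixture models. arXiv:2407.20162.
\item[] Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). \emph{Regular variation}. Cambridge University Press.
\item[] Chernoff, H. (1954). On the distribution of the likelihood ratio. \emph{Ann. Math. Statist.} {\bf 25}, 573--578.
\item[] Chistyakov, G. P. and G\"otze, F. (2004). Limit distributions of Studentized means. \emph{Ann. Probab.} {\bf 32}, 28--77.
\item[] Clauset, A., Shalizi, C. R. and Newman, M. E. J. (2009). Power-law distributions in empirical data. \emph{SIAM Rev.} {\bf 51}, 661--703.
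\item[] Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Ann. Probab.} {\bf 25}, 1514--1531.
\item[] Harremo\"es, P. (2016). Bounds on tail probabilities for negative binomial distributions. \emph{Kybernetika} {\bf 52}, 943--966.
\item[] Janssen, A. (1986). Scale invariant exponential families and one-sided test problems. \emph{Statist. Decisions} {\bf 4}, 147--174.
\item[] J\o rgensen, B. (1982). \emph{Statistical properties of the generalized inverse Gaussian distribution}. Springer-Verlag.
\item[] J\o rgensen, B., Mart\'{\i}nez, J. R. and Tsao, M. (1994). Asymptotic behaviour of the variance function. \emph{Scand. J. Statist.} {\bf 21}, 223--243.
\item[] Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.} {\bf 3}, 697--707.
\item[] Koudou, A. E. and Ley, C. (2013). Efficiency combined with simplicity: new testing procedures for Generalized Inverse Gaussian models. arXiv:1306.2776.
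\item[] Kyprianou, A. E. (2014). \emph{Fluctuations of L\'evy processes with applications}. 2nd ed. Springer, Heidelberg.
\item[] Mukherjea, A., Rao, M. and Suen, S. (2006). A note on moment generating functions. \emph{Statist. Probab. Lett.} {\bf 76}, 1185--1189.
\item[] Self, S. G. and Liang, K.-Y. (1987). Asymptotic properties of maximum likelihood estimators and likelihood ratio tests under nonstandard conditions. \emph{J. Amer. Statist. Assoc.} {\bf 82}, 605--610.
\item[] Shuster, J. (1968). On the inverse Gaussian distribution function. \emph{J. Amer. Statist. Assoc.} {\bf 63}, 1514--1516.
\item[] Wilks, S. S. (1938). The large-sample distribution of the likelihood ratio for testing composite hypotheses. \emph{Ann. Math. Statist.} {\bf 9}, 60--62.
\item[] Yoshida, J. and Yoshida, N. (2022). Quasi-maximum likelihood estimation and penalized estimation under non-standard conditions. arXiv:2211.13871.
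\item[] Zolotarev, V. M. (1986). \emph{One-dimensional stable distributions}. American Mathematical Society, Providence.
\end{enumerate}

\end{document}
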